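\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}

\def\aSt{a_\alpha^{\rm St}}
\def\bSt{b_\alpha^{\rm St}}
\def\CSt{C_\alpha^{\rm St}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}

\begin{document}

\title{When Is Sterne's Interval Longer than Clopper and Pearson's?\\
-- An Answer for Large Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
We compare the exact confidence intervals of Sterne and of Clopper and Pearson, outcome by outcome, at a fixed level $1-\alpha$. Let $z = \Phi^{-1}(1-\alpha/2)$. For a binomial logit, a Poisson log-mean and a log-odds ratio, Sterne's interval is the shorter one as soon as all cell counts are large enough. For a binomial proportion the answer depends on the arithmetic nature of $z$. The number of outcomes for which Sterne's interval is longer stays bounded in the sample size $n$ if, and only if, $2z^2$ is not an integer. Otherwise it grows like $n^{1/3}$, with an explicit constant. At the 95\% level, the exceptional outcomes with large counts accumulate at exactly four proportions, approximately $0.0444$, $0.1095$, $0.8905$ and $0.9556$. We also show that Sterne's binomial confidence set is disconnected for $(\pi/8 + o(1))\, z \sqrt{n}$ outcomes. All results follow from an expansion of Sterne's bounds.

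\paragraph{AMS subject classification:}
62F25, 62E20.

\paragraph{Key words:}
Binomial distribution, Edgeworth expansion, equidistribution, exact confidence interval, odds ratio, Poisson distribution.

\section{Introduction}

There are two classical ways to obtain an exact confidence interval in a discrete exponential family. Clopper and Pearson (1934) give each tail the error probability $\alpha/2$, whereas Sterne (1954) rejects the least likely outcomes. The second rule underlies the usual two-sided versions of the binomial test, the Poisson test and Fisher's exact test; see Fay (2010).

Sterne's binomial confidence sets have minimal total length, summed over all outcomes (Crow, 1956). This says nothing about a single outcome. Unlike Blaker's (2000) interval, Sterne's need not lie within the Clopper--Pearson interval. D\"umbgen (2021) finds that at the 95\% level it is shorter for every binomial outcome when $n = 20$, and for the Poisson outcomes $2,\ldots,15$ but not for $0$ and $1$. He cautions that being shorter is not a general rule. We ask what the rule is. Are the exceptions an effect of small counts, and if not, how many are there and where are they?

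The closest earlier results known to us are Thulin's (2014) expansion of the Clopper--Pearson bounds and the expansions of Brown et al.\ (2002) for approximate binomial intervals. Thulin and Zwanzig (2017) study the jumps of Sterne's p-value and discuss the holes in his confidence sets. Bar-Lev and Hoessly (2026) compare equal-tailed and density-ordered p-values in natural exponential families. We are not aware of a published expansion of Sterne's bounds. The difficulty is that the two lengths can agree up to and including the order of the continuity correction. The sign of their difference then depends on the next order, and on two rounding errors which have to be located with the same precision.

Section~\ref{Setting} introduces the models and the two intervals. Section~\ref{Results} answers the question above and counts the disconnected confidence sets. The underlying expansion is given in Section~\ref{Expansion} and illustrated in Section~\ref{Examples}. All proofs are in Section~\ref{Proofs}. The results are asymptotic. We do not compute the thresholds beyond which a count is ``large'', and we make no claims about individual small counts.

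\section{The general setting}
\label{Setting}

We observe an integer $x$ from a distribution with weights $f_\theta(y)$ proportional to $w_y e^{\theta y}$ and with distribution function $F_\theta$. We assume that
\[
	w_{x+i} \ = \ \mathrm{const} \cdot \prod_\nu \frac{1}{(m_\nu + e_\nu i)!}
\]
with at most four observed \emph{cell counts} $m_\nu$ and signs $e_\nu = \pm 1$. The support consists of those $x+i$ for which all $m_\nu + e_\nu i$ are nonnegative. It is convenient to write $\theta = h(t)$ with the increasing function
\[
	h(t) \ := \ \sum_\nu e_\nu \log (m_\nu + 1/2 + e_\nu t) .
\]
Then
\begin{equation}
	\log (w_{x+i}/w_{x+i+1}) \ = \ h(i + 1/2) .
	\label{ratio}
\end{equation}
The data enter our formulae through three numbers,
\[
	\sigma^2 := \Bigl( \sum_\nu \frac{1}{m_\nu + 1/2} \Bigr)^{-1} , \quad
	\beta := \sum_\nu e_\nu g_\nu^2 , \quad
	\gamma := \sum_\nu g_\nu^3 ,
	\quad\text{where} \ \ g_\nu := \frac{\sigma^2}{m_\nu + 1/2} .
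\]
Note that $\sigma \to \infty$ if, and only if, the smallest cell count tends to infinity. Since $\sum_\nu g_\nu = 1$, the Cauchy--Schwarz and Jensen inequalities give
\begin{equation}
	\max(\beta^2, 1/16) \ \le \ \gamma \ \le \ 1 .
	\label{betagamma}
\end{equation}

\paragraph{Binomial distributions.}
The counts are $x$ and $n-x$, with signs $+,-$. The success probability corresponding to $\theta = h(t)$ is $(x + 1/2 + t)/(n+1)$. With $N := n+1$, $p := (x+1/2)/N$ and $q := 1-p$,
\[
	\sigma^2 = Npq , \quad \beta = 1 - 2p , \quad \gamma = 1 - 3pq .
\]

\paragraph{Poisson distributions.}
The only count is $x$, with sign $+$. The mean corresponding to $\theta = h(t)$ is $x + 1/2 + t$. Here $\sigma^2 = x + 1/2$ and $\beta = \gamma = 1$.

\paragraph{Odds ratios.}
For a two-by-two table with fixed margins, the counts are its four entries. The diagonal entries have sign $+$, the other two have sign $-$, and $\theta$ is the log-odds ratio.

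\paragraph{The two intervals.}
Let $\alpha \in (0,1)$ and $z := \Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. The Clopper--Pearson bounds $a_{\alpha/2}(x)$ and $b_{\alpha/2}(x)$ are the solutions $\eta$ of $1 - F_\eta(x-1) = \alpha/2$ and $F_\eta(x) = \alpha/2$, respectively. They are $-\infty$ and $\infty$ if there is no solution. Sterne's p-value and confidence set are
\[
	\pi(x,\eta) := \sum_{y :\, f_\eta(y) \le f_\eta(x)} f_\eta(y) ,
	\qquad
	\CSt(x) := \{\eta : \pi(x,\eta) > \alpha\} .
\]
Sterne's interval $[\aSt(x), \bSt(x)]$ is the closed convex hull of $\CSt(x)$.

We use Theorem~1 of D\"umbgen (2021), which applies because $\log w_y$ is strictly concave in $y$. Suppose that all cell counts are positive, and let
\[
	\theta_k \ := \ (\log w_x - \log w_{x+k})/k
\]
for $k \ne 0$ with $x+k$ in the support. These numbers increase with $k$, and $\pi(x,\cdot) = 1$ on $[\theta_{-1},\theta_1]$. For $k \ge 2$ we call $(\theta_{k-1},\theta_k]$ the \emph{$k$-th piece}. On it,
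\begin{equation}
	\pi(x,\eta) \ = \ F_\eta(x) + 1 - F_\eta(x+k-1) ,
	\label{piece}
\end{equation}
and $\log(1 - \pi(x,\cdot))$ is concave. Beyond the last piece, if there is one, $\pi(x,\eta) = F_\eta(x)$. Finally, $\pi(x,\theta_k)$ decreases in $k \ge 1$, and $\pi(x,\cdot)$ jumps downwards at these points. We need the following two consequences.
\begin{description}
\item[(P1)] $\pi(x,\eta) \le \pi(x,\theta_k)$ whenever $k \ge 1$ and $\eta \ge \theta_k$.
\item[(P2)] The points of a piece which do not belong to $\CSt(x)$ form an interval.
\end{description}

\section{Comparing the two methods}
\label{Results}

\paragraph{The natural parameter and the Poisson mean.}
A comparison of lengths depends on the scale. In the binomial and Poisson models we call an outcome $x$ \emph{exceptional} if Sterne's interval for the success probability, or for the mean, is strictly longer than the Clopper--Pearson interval.

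\begin{Theorem}
\label{Natural}
\textbf{(a)} For each compact set $I \subset (0,1)$ there is a number $m_o$ such that in all three models,
\[
	\bSt(x) - \aSt(x) \ < \ b_{\alpha/2}(x) - a_{\alpha/2}(x)
\]
whenever $\alpha \in I$ and all cell counts are at least $m_o$.

\noindent
\textbf{(b)} In the Poisson model there are only finitely many exceptional outcomes for each $\alpha$. However, if $2z^2$ is an integer, then there are sequences $\alpha_i \to \alpha$ and $x_i \to \infty$ such that $x_i$ is exceptional for $\alpha_i$.
\end{Theorem}

We do not know whether the inequality in part~(a) holds for all $\alpha$ and all positive cell counts.

\paragraph{The binomial proportion.}
Here exceptions need not die out. Let $L_n$ be the number of exceptional outcomes $x \in \{0,\ldots,n\}$. By symmetry, $x$ is exceptional if, and only if, $n-x$ is. For integers $j$ let
\[
	p_j \ := \ \frac{1}{2} - \frac{j}{4z^2} , \qquad q_j \ := \ 1 - p_j .
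\]
Further let $p_* := (1 - \sqrt{3/5})/2 \approx 0.1127$ be the smaller solution of $p(1-p) = 1/10$.

\begin{Theorem}
\label{Binomial}
Consider the binomial model with fixed $\alpha \in (0,1)$.

\noindent
\textbf{(a)} If $2z^2$ is not an integer, then $\sup_n L_n < \infty$. If $2z^2$ is an integer, then
\[
	\lim_{n \to \infty} \frac{L_n}{(2z^2 n)^{1/3}}
	\ = \ \frac{3}{4} \Bigl( \Bigl(\frac{13}{9}\Bigr)^{4/3} + \Bigl(\frac{5}{9}\Bigr)^{4/3} - 2 \Bigr)
	\ \approx \ 0.0671 .
\]

\noindent
\textbf{(b)} There is a constant $M = M(\alpha)$ such that every exceptional outcome $x \le n/2$ satisfies one of the following conditions:
\begin{itemize}
\item $x \le M$;
\item $|x - np_j| \le M\sqrt{n}$ for some $j$ with $0 < p_j \le p_*$;
\item $2z^2$ is an integer, and $n^{2/3}/M \le x \le M n^{2/3}$.
\end{itemize}

\noindent
\textbf{(c)} Let $0 < p_j < p_*$, and let $L_{n,j}$ be the number of exceptional outcomes with $|x - np_j| \le M\sqrt{n}$. If $\omega_j := p_j^2/(1-2p_j)$ is irrational, then
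\begin{equation}
	\lim_{m \to \infty} \frac{1}{m} \sum_{n=1}^m L_{n,j}
	\ = \ \frac{2 (1 - 10 p_jq_j)^2}{81\, p_jq_j} .
	\label{rate}
\end{equation}
If $\omega_j$ is rational and its reduced denominator exceeds $9(1-2p_j)/(2 - 20p_jq_j)$, then still $L_{n,j} \ge 1$ for infinitely many $n$.
\end{Theorem}

The irrationality assumption holds for all but countably many $\alpha$. The last statement allows us to treat a given level such as 95\% without knowing whether it holds.

\paragraph{Disconnected confidence sets.}
The same analysis shows how often $\CSt(x)$ fails to be an interval.

\begin{Theorem}
\label{Gaps}
In the binomial model with fixed $\alpha \in (0,1)$, the number of outcomes $x \in \{0,\ldots,n\}$ for which $\CSt(x)$ is not an interval equals $(\pi/8 + o(1))\, z\sqrt{n}$ as $n \to \infty$.
\end{Theorem}

\section{Expansion of Sterne's bounds}
\label{Expansion}

We write the four confidence bounds as
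\[
	a_{\alpha/2}(x) = h(-t_-^{\rm CP}) , \quad b_{\alpha/2}(x) = h(t_+^{\rm CP}) , \quad
	\aSt(x) = h(-t_-^{\rm St}) , \quad \bSt(x) = h(t_+^{\rm St}) ,
\]
and set $\Delta := t_+^{\rm St} + t_-^{\rm St} - t_+^{\rm CP} - t_-^{\rm CP}$. The binomial success probability and the Poisson mean are affine functions of $t$. Hence $x$ is exceptional if, and only if, $\Delta > 0$. Let
\begin{align*}
	A \ &:= \ 1 + 2z\sigma
		+ \frac{(44\beta^2 - 42\gamma) z^3 + (15\beta^2 - 18\gamma - 3) z}{36\sigma} , \\
	B \ &:= \ \beta \Bigl( z^2 + \frac{z}{2\sigma} \Bigr) , \qquad
	D \ := \ \frac{2z(7\beta^2 - 6\gamma)}{9\sigma} , \qquad
	\kappa_\pm \ := \ A \pm B .
\end{align*}
The fractional part of $\kappa$ is denoted by $\{\kappa\}$. We say that $\CSt(x)$ has an \emph{upper gap} if $\CSt(x) \cap [\theta_1,\infty)$ is not an interval. A \emph{lower gap} is defined analogously.

\begin{Theorem}
\label{Main}
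Let $I \subset (0,1)$ be compact. There are constants $C$ and $\sigma_o$ such that the following statements hold whenever $\alpha \in I$ and $\sigma \ge \sigma_o$. These constants, and those implied by $O(\cdot)$, depend only on $I$.

\noindent
\textbf{(a)} With certain numbers $\ell_\pm \in [-C\sigma^{-2}, C]$,
\begin{align}
	t_\pm^{\rm CP} \ &= \ z\sigma + \frac{1}{2} \pm \frac{\beta(z^2-1)}{3} \nonumber \\
	&\qquad + \frac{(20\beta^2 - 18\gamma) z^3 + (30\gamma - 41\beta^2 - 3 \pm 18\beta) z}{72\sigma}
		+ O(\sigma^{-2}) ,
	\label{CP} \\
	t_\pm^{\rm St} \ &= \ t_\pm^{\rm CP} \pm \frac{\beta}{3} \Bigl( 1 - \frac{z}{2\sigma} \Bigr)
		+ \frac{D - \ell_\pm}{2} .
	\label{St}
\end{align}
For either sign, if $C\sigma^{-2} \le \{\kappa_\pm\} \le 1 - C\sigma^{-1}$, then the corresponding bound of Sterne equals $\theta_{\pm\lfloor\kappa_\pm\rfloor}$, and $\ell_\pm = \{\kappa_\pm\}(1 + O(\sigma^{-1})) + O(\sigma^{-2})$.

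\noindent
\textbf{(b)} If $\Delta \ge 0$, then there are integers $j, K$ such that
\begin{equation}
	|B - j/2| - C\sigma^{-2} \ \le \ A + j/2 - K \ \le \ D + C\sigma^{-2} .
	\label{crit}
\end{equation}
If \eqref{crit} holds for some integers $j,K$ with $-C$ in place of $C$, then $\Delta > 0$.

\noindent
\textbf{(c)} If $\CSt(x)$ has an upper gap, then there is an integer $K$ such that
\begin{equation}
	- C\sigma^{-2} \ \le \ \kappa_+ - K \ \le \ \frac{z \max(\beta,0)^2}{4\sigma} + C\sigma^{-2} .
	\label{gapcrit}
\end{equation}
If \eqref{gapcrit} holds for some integer $K$ with $-C$ in place of $C$, then there is an upper gap. The same is true for lower gaps with $(\kappa_-,-\beta)$ in place of $(\kappa_+,\beta)$.
\end{Theorem}

Expansion \eqref{CP} is of the classical Cornish--Fisher type; for the binomial case see Thulin (2014). The new part is \eqref{St}, which gives
\begin{equation}
	\Delta \ = \ D - (\ell_+ + \ell_-)/2 .
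	\label{Delta}
\end{equation}
In words, Sterne's interval arises from the Clopper--Pearson interval in three steps. It is shifted by about $\beta/3$, its length is changed by $D = O(\sigma^{-1})$, and both endpoints are rounded inwards. An exception requires that both roundings be almost void. Then $\kappa_+ - \kappa_- \approx 2z^2\beta$ must be close to an integer, which explains the proportions $p_j$. Note also that an exceptional interval is only slightly too long, because $\Delta \le D + C\sigma^{-2}$.

\section{Examples}
\label{Examples}

\paragraph{Binomial parameters.}
The following table lists all $p_j \in (0,p_*]$ for three common levels, together with the right hand side of \eqref{rate}.
\[
	\begin{array}{|c||c|cc|ccc|} \hline
	1-\alpha & 90\% & \multicolumn{2}{c|}{95\%} & \multicolumn{3}{c|}{99\%} \\
	2z^2 & 5.411 & \multicolumn{2}{c|}{7.683} & \multicolumn{3}{c|}{13.270} \\ \hline
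	j & 5 & 6 & 7 & 11 & 12 & 13 \\
	p_j & 0.0380 & 0.1095 & 0.0444 & 0.0855 & 0.0478 & 0.0102 \\
	\text{rate} & 0.27 & 0.00015 & 0.19 & 0.015 & 0.16 & 1.98 \\ \hline
	\end{array}
\]

Let $\alpha = 0.05$. The denominators not covered by Theorem~\ref{Binomial}~(c) are those up to $7$ for $j = 7$, and those up to $142$ for $j = 6$. The number $\omega_7 \approx 0.00217$ is clearly not such a fraction. If $\omega_6 \approx 0.01536$ were one, its numerator would be $1$ or $2$, which contradicts $1/\omega_6 \approx 65.10$. Hence the limit points of $x/n$, along exceptional outcomes with $\min(x,n-x) \to \infty$, are precisely $p_7$, $p_6$, $q_6$ and $q_7$.

At the nearby two-sigma level, that is, $z = 2$ and $\alpha \approx 0.0455$, the number $L_n$ is unbounded and grows like $0.134\, n^{1/3}$. It is unbounded for every other integer value of $z$ as well.

\paragraph{Poisson parameters.}
Here $\kappa_+ = 1 + 2z\sigma + z^2 + (z^3 + 6z)/(18\sigma)$, and $\exp(\theta_k)$ is the geometric mean of $x+1,\ldots,x+k$. For $\alpha = 0.05$ and $x = 15$ we get $\kappa_+ \approx 20.55$ and $\exp(\theta_{20}) \approx 24.825$, which is the upper bound tabulated by D\"umbgen (2021). In the same way, $\theta_{\lfloor\kappa_+\rfloor}$ reproduces his upper bounds for $x = 1,\ldots,14$, except for the borderline case $x = 12$ with $\kappa_+ \approx 19.004$.

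\paragraph{Odds ratios.}
The case-control data in D\"umbgen (2021) have cell counts $42, 7, 203, 114$ with signs $+,-,-,+$. Thus $\sigma \approx 2.42$, $\beta \approx -0.591$ and $\gamma \approx 0.481$. For $\alpha = 0.05$ this yields $\kappa_- \approx 12.44$ and $\kappa_+ \approx 7.42$. The interval $[\exp(\theta_{-12}), \exp(\theta_7)] \approx [1.443, 8.021]$ is indeed Sterne's interval for these data, although $\sigma$ is small.

\section{Proofs}
\label{Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{Main}]
Reflecting the sample space changes the signs of all $e_\nu$ and of $\theta$, $t$ and $\beta$, and it interchanges lower and upper bounds. So it suffices to analyze the upper bounds. Throughout, $\sigma$ is sufficiently large.

Let $\sigma_t, \beta_t, \gamma_t$ be defined like $\sigma,\beta,\gamma$, with $m_\nu + e_\nu t$ in place of $m_\nu$. Then
\[
	h'(t) = \sigma_t^{-2} , \quad h''(t) = -\beta_t \sigma_t^{-4} , \quad h'''(t) = 2\gamma_t \sigma_t^{-6} ,
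\]
and $h^{(i)}(t) = O(\sigma^{-2i})$ for fixed $i \ge 1$ and $|t| \le \sigma^2/2$. In particular, $d\sigma_t^2/dt = \beta_t$ and $d\beta_t/dt = 2(\beta_t^2 - \gamma_t)/\sigma_t^2$. For $t = O(\sigma)$, Taylor's formula gives $\gamma_t = \gamma + O(\sigma^{-1})$ and
\begin{equation}
\begin{split}
	\sigma_t \ &= \ \sigma + \frac{\beta t}{2\sigma} + \frac{(3\beta^2 - 4\gamma) t^2}{8\sigma^3} + O(\sigma^{-2}) , \\
	\beta_t \ &= \ \beta + \frac{2(\beta^2 - \gamma) t}{\sigma^2} + O(\sigma^{-2}) .
\end{split}
	\label{Taylor}
\end{equation}
According to Lemma~\ref{Edgeworth} below, for $t = O(\sigma)$ and integers $i = O(\sigma)$,
\begin{equation}
	\Phi^{-1} \bigl( F_{h(t)}(x+i) \bigr)
	\ = \ \Psi_t \Bigl( \frac{i + 1/2 - t}{\sigma_t} \Bigr) + O(\sigma^{-3}) ,
	\label{CF}
\end{equation}
where
\[
	\Psi_t(u) := u - \frac{\beta_t(u^2+2)}{6\sigma_t} + \frac{Q(u)}{\sigma^2} ,
	\quad
	Q(u) := \frac{(6\gamma - \beta^2) u^3 + (18\gamma - 11\beta^2 + 3) u}{72} .
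\]

\smallskip\noindent
\emph{The Clopper--Pearson bound.}
Since $F_{h(t)}(x)$ decreases in $t$, it follows from \eqref{CF} that $t = t_+^{\rm CP}$ lies in $[0,(z+1)\sigma]$. It satisfies $\Psi_t((1/2-t)/\sigma_t) = -z + O(\sigma^{-3})$. Inverting $\Psi_t$ yields
\[
	t \ = \ \frac{1}{2} + z\sigma_t - \frac{\beta_t(z^2+2)}{6}
	+ \frac{(5\beta^2 - 6\gamma) z^3 + (19\beta^2 - 18\gamma - 3) z}{72\sigma} + O(\sigma^{-2}) .
\]
Now we insert \eqref{Taylor} three times. This gives first $t = z\sigma + O(1)$, then $t = z\sigma + 1/2 + \beta(z^2-1)/3 + O(\sigma^{-1})$, and finally \eqref{CP}.

\smallskip\noindent
\emph{The jump points.}
Let $1 \le k = O(\sigma)$, and write $\theta_k = h(t_k)$ and $r := (k-1)/(2\sigma)$. By \eqref{ratio},
\[
	h(t_k) \ = \ \frac{1}{k} \sum_{i=0}^{k-1} h(i+1/2)
	\ = \ h(k/2) + \frac{k^2}{24} h''(k/2) + O(\sigma^{-4}) .
\]
Hence $t_k = k/2 - \beta_{k/2} k^2/(24\sigma_{k/2}^2) + O(\sigma^{-2})$. By \eqref{Taylor} this means that
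\begin{equation}
	t_k = T(k) + O(\sigma^{-2}) ,
	\quad
	T(k) := r\sigma + \frac{1}{2} - \frac{\beta r^2}{6} + \frac{(2\gamma - \beta^2) r^3 - \beta r}{6\sigma} .
	\label{tk}
\end{equation}
We use $T$ for real arguments, too. Its derivative is $1/2 + O(\sigma^{-1})$, so that $t_k - t_{k-1} = 1/2 + O(\sigma^{-1})$.

\smallskip\noindent
\emph{The p-value on a piece.}
Let $2 \le k = O(\sigma)$ and $t = t_k + v$ with $t_{k-1} - t_k < v \le 0$. Set
\[
	\rho := \frac{k-1}{2\sigma_t} = r + O(\sigma^{-1}) ,
	\qquad
	c := \frac{k}{2} - t = \frac{\beta r^2}{6} - v + O(\sigma^{-1}) .
\]
To evaluate \eqref{piece} we need \eqref{CF} with $i = k-1$ and $i = 0$. The arguments of $\Psi_t$ are then $\pm\rho + c/\sigma_t$. We have $\Psi_t(\pm\rho + c/\sigma_t) = \pm a + \delta + O(\sigma^{-3})$ with
\[
	a := \rho + \frac{Q(r) - \beta r c/3}{\sigma^2} ,
	\qquad
	\delta := \frac{c - \beta_t(\rho^2+2)/6}{\sigma_t} = -\frac{v + \beta/3}{\sigma} + O(\sigma^{-2}) .
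\]
Moreover, $\Phi(-a+\delta) + \Phi(-a-\delta) = 2\Phi(-a + a\delta^2/2) + O(\delta^4)$. Therefore $\pi(x,h(t)) = 2\Phi(-\zeta)$ with
\[
	\zeta \ = \ \rho + \frac{Q(r) - \beta^2(r^3+r)/18 - r v^2/2}{\sigma^2} + O(\sigma^{-3}) .
\]
It follows from \eqref{Taylor} and \eqref{tk} that
\[
	\rho \ = \ r - \frac{\beta r^2}{2\sigma}
	+ \frac{(12\gamma - \beta^2) r^3/24 - \beta r(1+2v)/4}{\sigma^2} + O(\sigma^{-3}) .
\]
Consequently $\zeta = P(r) - r v(v+\beta)/(2\sigma^2) + O(\sigma^{-3})$, where
\[
	P(r) \ := \ r - \frac{\beta r^2}{2\sigma}
	+ \frac{(42\gamma - 8\beta^2) r^3 + (18\gamma - 15\beta^2 + 3 - 18\beta) r}{72\sigma^2} .
\]
Substituting $r_* := (\kappa_+ - 1)/(2\sigma)$ shows that $P(r_*) = z + O(\sigma^{-3})$; this is the reason for the definition of $\kappa_+$. Since $P' = 1 + O(\sigma^{-1})$ and $r = z + (r - r_*) + O(\sigma^{-1})$, we obtain
\[
	2\sigma(z - \zeta) \ = \ (\kappa_+ - k)(1 + O(\sigma^{-1})) + \frac{z v(v+\beta)}{\sigma} + O(\sigma^{-2}) .
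\]
Dividing by the factor $1 + O(\sigma^{-1})$ leads to the following criterion, in which $R$ depends on $k$ and $v$ and is uniformly $O(\sigma^{-2})$:
\begin{equation}
	h(t_k + v) \in \CSt(x)
	\quad\text{if, and only if,}\quad
	\kappa_+ - k + \frac{z v(v+\beta)}{\sigma} + R \ > \ 0 .
	\label{member}
\end{equation}
Thus all pieces with $k \le \kappa_+ - 1$ belong to $\CSt(x)$. The piece with $k = \lfloor\kappa_+\rfloor + 2$ is disjoint from $\CSt(x)$, and by (P1) so is everything to its right.

\smallskip\noindent
\emph{Part (a).}
We know now that $\bSt(x) = h(t_k + v)$ lies in a piece with $|k - \kappa_+| \le 2$. It is a limit of points of $\CSt(x)$ within that piece, so \eqref{member} implies that
\begin{equation}
	k - \kappa_+ \ \le \ O \bigl( |v|\sigma^{-1} + \sigma^{-2} \bigr) .
	\label{over}
\end{equation}
Substituting $r_*$ in \eqref{tk} gives
\begin{align*}
	T(\kappa_+) \ &= \ z\sigma + \frac{1}{2} + \frac{\beta z^2}{3}
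		+ \frac{(20\beta^2 - 18\gamma) z^3 + (15\beta^2 - 18\gamma - 3 + 6\beta) z}{72\sigma} + O(\sigma^{-2}) \\
	&= \ t_+^{\rm CP} + \frac{\beta}{3} \Bigl( 1 - \frac{z}{2\sigma} \Bigr) + \frac{D}{2} + O(\sigma^{-2}) .
\end{align*}
We define $\ell_+$ by \eqref{St}. Then $\ell_+ = 2(T(\kappa_+) - t_k - v) + O(\sigma^{-2})$, that is,
\begin{equation}
	\ell_+ \ = \ (\kappa_+ - k)(1 + O(\sigma^{-1})) + 2|v| + O(\sigma^{-2}) .
	\label{loss}
\end{equation}
Hence $\ell_+ = O(1)$, and by \eqref{over},
\begin{equation}
	\ell_+ \ \ge \ |v| - O(\sigma^{-2}) .
	\label{lossv}
\end{equation}
Suppose that $C\sigma^{-2} \le \{\kappa_+\} \le 1 - C\sigma^{-1}$ with $C$ large. Then \eqref{member} shows that $\theta_{\lfloor\kappa_+\rfloor}$ belongs to $\CSt(x)$, while no point of the next piece does. So $k = \lfloor\kappa_+\rfloor$ and $v = 0$, and \eqref{loss} is the remaining assertion.

\smallskip\noindent
\emph{Part (b).}
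For integers $j,K$ let $d_+ := \kappa_+ - K$ and $d_- := \kappa_- - (K-j)$. Then
\[
	d_\pm \ = \ (A + j/2 - K) \pm (B - j/2) .
\]
So \eqref{crit} says that $d_\pm \ge -C\sigma^{-2}$ and $(d_+ + d_-)/2 \le D + C\sigma^{-2}$.

If $\Delta \ge 0$, then \eqref{Delta} and part~(a) give $\ell_\pm = O(\sigma^{-1})$. By \eqref{lossv}, $v = O(\sigma^{-1})$. Hence \eqref{over} and \eqref{loss} show that
\[
	-O(\sigma^{-2}) \ \le \ \kappa_+ - k \ \le \ \ell_+ + O(\sigma^{-2}) .
\]
We take $K = k$, and we let $K - j$ be the corresponding integer for the lower bound. Since $\ell_+ + \ell_- \le 2D$, this yields \eqref{crit}.

Conversely, if \eqref{crit} holds with $-C$, then $C\sigma^{-2} \le d_\pm \le 2D$. By part~(a), $\ell_\pm = d_\pm + O(\sigma^{-2})$, with an implied constant not depending on $C$. For large $C$, \eqref{Delta} gives $\Delta > 0$.

\smallskip\noindent
\emph{Part (c).}
Suppose that $\theta_1 < \eta < \eta'$ with $\eta \notin \CSt(x)$ and $\eta' \in \CSt(x)$. Let these points lie in the pieces $k \le k'$. By \eqref{member}, $k \ge \kappa_+ - O(\sigma^{-1})$ and $k' \le \kappa_+ + O(\sigma^{-1})$, so $k = k' =: K$. Now (P2) implies that $\theta_K \in \CSt(x)$, which gives the first inequality in \eqref{gapcrit}. The second one follows from $\eta \notin \CSt(x)$, because $v(v+\beta) \ge -\max(\beta,0)^2/4$ for $v \le 0$.

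Conversely, let \eqref{gapcrit} hold with $-C$. Then $0 < \beta \le 1$ and $\theta_K \in \CSt(x)$. The $K$-th piece contains a point with $v = -\beta/2 + O(\sigma^{-1})$, and by \eqref{member} this point is not in $\CSt(x)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Natural}]
By the mean value theorem, the length of Sterne's interval for $\theta$ minus the length of the Clopper--Pearson interval equals
\[
	h'(\tau_+) (t_+^{\rm St} - t_+^{\rm CP}) + h'(-\tau_-) (t_-^{\rm St} - t_-^{\rm CP})
\]
with $\tau_\pm = z\sigma + O(1)$. By \eqref{Taylor}, $\sigma^2 h'(\pm\tau_\pm) = 1 \mp \beta z/\sigma + O(\sigma^{-2})$. We insert \eqref{St} and use $\ell_\pm \ge -C\sigma^{-2}$. Then $\sigma^2$ times the difference of lengths is at most
\[
	D - \frac{2\beta^2 z}{3\sigma} + O(\sigma^{-2})
	\ = \ -\frac{4z(3\gamma - 2\beta^2)}{9\sigma} + O(\sigma^{-2})
	\ \le \ -\frac{z}{36\sigma} + O(\sigma^{-2}) ,
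\]
where the last step is \eqref{betagamma}. This proves part~(a).

In the Poisson model, \eqref{crit} implies that
\[
	\Bigl| z^2 - \frac{j}{2} + \frac{z}{2\sigma} \Bigr| \ \le \ \frac{2z}{9\sigma} + 2C\sigma^{-2} .
\]
For fixed $z$ and large $\sigma$ this forces $j = 2z^2$, and then it fails because $1/2 > 2/9$. So there are only finitely many exceptional outcomes.

Now let $j = 2z_o^2$ be a positive integer. For each $x$ choose $z > 0$ such that $B = j/2$, that is, $2z\sigma = \sqrt{2j\sigma^2 + 1/4} - 1/2$. Then $z \to z_o$ as $x \to \infty$, while $A$ tends to infinity with increments $O(\sigma^{-1})$. So for infinitely many $x$ there is an integer $K$ with $A + j/2 - K = O(\sigma^{-1})$. Note that $\partial A/\partial z = 2\sigma + O(\sigma^{-1})$ and $\partial B/\partial z = O(1)$. Changing $z$ by $O(\sigma^{-2})$, we can therefore achieve $A + j/2 - K = z_o/(9\sigma)$ and $B - j/2 = O(\sigma^{-2})$. If $x$ is large, it is exceptional by Theorem~\ref{Main}~(b).
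\end{proof}

In the next two proofs we treat $x$ and $N$ as real variables. By symmetry we may assume that $p \le 1/2$. We may also assume that $\sigma \ge \sigma_o$ for an arbitrarily large constant $\sigma_o = \sigma_o(\alpha)$, because this excludes only outcomes $x \le 2\sigma_o^2$. We say that a property is equivalent to two inequalities \emph{up to $o(1)$} if the inequalities are necessary when relaxed by $o(1)$ and sufficient when tightened by $o(1)$.

\begin{proof}[\bf Proof of Theorem~\ref{Binomial}]
Here $D = 2z(1 - 10pq)/(9\sigma)$, and $A = 1 + 2z\sigma + E(p)/\sigma$ with a polynomial $E$. Since $\partial\sigma^2/\partial x = \beta$,
\begin{equation}
	\frac{\partial A}{\partial x} = \frac{z\beta}{\sigma} + O(\sigma^{-3}) ,
	\qquad
	\frac{\partial B}{\partial x} = O(\sigma^{-2}) .
	\label{slopes}
\end{equation}
Let $x$ be exceptional, with integers $j,K$ as in \eqref{crit}. These are unique for large $\sigma_o$. The inequality $|B - j/2| \le D + 2C\sigma^{-2}$ implies that
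\[
	p = p_j + O(\sigma^{-1}) \quad\text{and}\quad pq \le 1/10 + O(\sigma^{-1}) .
\]
If $\sigma_o$ is large, only indices $j$ with $0 \le p_j \le p_*$ remain possible.

Suppose that $p_j > 0$. Then $\sigma$ has exact order $\sqrt{n}$, and $x = np_j + O(\sqrt{n})$. On this range, $\partial A/\partial x$ has exact order $n^{-1/2}$. Hence only $O(1)$ integers $K$ occur, and for each of them \eqref{crit} admits only $O(1)$ integers $x$. Since $p_j = 0$ means $j = 2z^2$, this proves parts~(a) and (b) when $2z^2$ is not an integer.

For the remaining assertions let $s := (K - 1 - j/2)/(2z)$, and let
\begin{equation}
	\xi \ := \ \frac{N}{2} \Bigl( 1 - \sqrt{1 - 4s^2/N} \Bigr) - \frac{1}{2}
	\label{xi}
\end{equation}
be the real value of $x$ at which $\sigma = s$. At this point $A + j/2 - K = E(p)/s$. Since $\beta$ is bounded away from zero, \eqref{crit} and \eqref{slopes} force $x - \xi = O(1)$. For such $x$, as $s \to \infty$,
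\begin{equation}
	A + j/2 - K \ = \ \frac{z}{s} \bigl( \beta(x - \xi) + E(p)/z + o(1) \bigr) .
	\label{local}
\end{equation}

\smallskip\noindent
\emph{The case $j = 2z^2$.}
Here $p = O(\sigma^{-1})$. With $y := 4zp\sigma = 4z\sigma^3/(Nq)$ we get
\[
	B - \frac{j}{2} = \frac{z(1-y)}{2\sigma} + O(\sigma^{-2}) ,
	\qquad
	D = \frac{2z}{9\sigma} + O(\sigma^{-2}) .
\]
Thus $|1-y| \le 4/9 + O(\sigma^{-1}) \le 1/2$ for exceptional outcomes. So $\sigma$ has exact order $n^{1/3}$ and $x$ has exact order $n^{2/3}$, which completes part~(b).

Let $L := (2z^2n)^{1/3}$. Since $K = 2z\sigma + O(1)$, we have $y = (K/L)^3 + o(1)$, and only $K \in [L/2,2L]$ matters. By \eqref{local} and Theorem~\ref{Main}~(b), being exceptional with indices $j,K$ is equivalent to
\[
	\frac{|1 - (K/L)^3|}{2} \ \le \ x - \xi + \frac{E(0)}{z} \ \le \ \frac{2}{9}
\]
up to $o(1)$. Expanding \eqref{xi} gives $\xi = -1/2 + s^2 + s^4/N + 2s^6/N^2 + \cdots$. So the third derivative of $\xi$ with respect to $K$ has exact order $s/N$, that is, $L^{-2}$. By Lemma~\ref{Count}~(i) below, the number of these outcomes is $o(L)$ plus $L$ times
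\begin{align*}
	\int_{1/2}^2 \Bigl( \frac{2}{9} - \frac{|1-u^3|}{2} \Bigr)_+ du
	\ &= \ \frac{1}{6} \int_{5/9}^{13/9} \Bigl( \frac{4}{9} - |1-y| \Bigr) y^{-2/3} \, dy \\
	&= \ \frac{3}{8} \Bigl( \Bigl(\frac{13}{9}\Bigr)^{4/3} + \Bigl(\frac{5}{9}\Bigr)^{4/3} - 2 \Bigr) .
\end{align*}
The outcomes $x > n/2$ double this number, and all other indices $j$ contribute $O(1)$. This completes part~(a).

\smallskip\noindent
\emph{Part (c).}
Let $\bar\beta := 1 - 2p_j$ and $\bar{D} := 2(1 - 10p_jq_j)/9$. This time we fix a large $K$ and count the exceptional pairs $(x,N)$ with indices $j,K$. They satisfy $\sigma = s + O(s^{-1})$ and $p = p_j + O(s^{-1})$. Hence $N = \lfloor s^2/(p_jq_j) \rfloor + l$ with an integer $l = O(s)$. For such $N$ and $x = \xi + O(1)$, the equation $pq = \sigma^2/N$ gives
\[
	p - p_j \ = \ -\frac{(p_jq_j)^2\, l}{\bar\beta s^2} + O(s^{-2}) .
\]
Therefore
\[
	B - \frac{j}{2} = \frac{z}{s} \bigl( y(l/s) + o(1) \bigr)
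	\quad\text{with}\quad
	y(u) := \frac{2z(p_jq_j)^2}{\bar\beta}\, u + \frac{\bar\beta}{2} .
\]
By \eqref{local}, being exceptional is equivalent to
\begin{equation}
	|y(l/s)| \ \le \ \bar\beta (x - \xi) + E(p_j)/z \ \le \ \bar{D}
	\label{window}
\end{equation}
up to $o(1)$. Moreover $\partial\sigma^2/\partial N = p^2$ for fixed $x$, so that $\partial\xi/\partial N = -p^2/\beta = -\omega_j + o(1)$.

If $\omega_j$ is irrational, we apply Lemma~\ref{Count}~(ii) with the variable $l$ and $L = s$. The number of pairs is
\[
	\frac{s}{\bar\beta} \int (\bar{D} - |y(u)|)_+ \, du + o(s)
	\ = \ \frac{\bar{D}^2 s}{2z(p_jq_j)^2} + o(s) .
\]
The restriction $n \le m$ corresponds to $s \le \sqrt{p_jq_j m} + O(1)$, and $s$ increases with $K$ in steps of $1/(2z)$. Summing over $K$ yields $m\bar{D}^2/(2p_jq_j) + o(m)$, which is \eqref{rate}.

Finally let $\omega_j$ have reduced denominator $b > \bar\beta/\bar{D}$. Choose $b$ consecutive integers $l$ with $y(l/s) = o(1)$. Modulo one, the corresponding values of $\xi$ approximate a full coset of $b^{-1}\Z$ with error $o(1)$. The window for $x - \xi$ in \eqref{window} has length $\bar{D}/\bar\beta - o(1)$, and $\bar{D}/\bar\beta > 1/b$. So every large $K$ produces an exceptional pair.
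\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Gaps}]
The set $\CSt(x)$ fails to be an interval if, and only if, it has an upper or a lower gap. We fix a small $\eps > 0$ and consider three ranges of $p$.

For $\eps \le p \le 1/2 - \eps$ write $\kappa_\pm = \sqrt{N}\, G_\pm(p)$. As $n \to \infty$, the functions $G_\pm$ converge to $G(p) := 2z\sqrt{pq}$, together with all derivatives and locally uniformly on $(0,1/2)$. The inverse function $G^{-1}(u) = (1 - \sqrt{1 - u^2/z^2})/2$ has a positive third derivative on $(0,z)$. Hence the real solution
\[
	\xi_\pm(K) \ := \ N G_\pm^{-1} \bigl( K/\sqrt{N} \bigr) - 1/2
\]
of $\kappa_\pm = K$ has a third derivative of exact order $n^{-1/2}$. By \eqref{slopes} and Theorem~\ref{Main}~(c), an upper gap is equivalent to $0 \le x - \xi_+(K) \le \beta/4$ for some $K$, up to $o(1)$. A lower gap requires $x - \xi_-(K) = o(1)$ for some $K$. We apply Lemma~\ref{Count}~(i) with $L = \sqrt{N}$. It shows that $o(\sqrt{n})$ outcomes have a lower gap, and that the number of outcomes with an upper gap is
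\[
	\sqrt{n} \int_\eps^{1/2-\eps} \frac{1-2p}{4}\, G'(p) \, dp + o(\sqrt{n})
	\ = \ \frac{z\sqrt{n}}{4} \int_\eps^{1/2-\eps} \frac{(1-2p)^2}{\sqrt{pq}} \, dp + o(\sqrt{n}) .
\]
As $\eps \downarrow 0$, the last integral tends to $\int_0^{\pi/2} \cos^2 u \, du = \pi/4$.

For $p < \eps$, a gap requires that $\kappa_+$ or $\kappa_-$ be within $O(\sigma^{-1})$ of an integer $K = 2z\sigma + O(1)$. By \eqref{slopes}, each $K$ accounts for $O(1)$ outcomes. So this range contributes $O(\sqrt{\eps n})$ for large $n$.

For $1/2 - \eps < p \le 1/2$ and large $n$, a gap requires that $\kappa = \kappa_+$ or $\kappa = \kappa_-$ be within $\delta = O(\eps^2 n^{-1/2})$ of an integer. On this range $\kappa$ varies by $O(\eps^2\sqrt{n})$. Since $\partial^2\sigma/\partial x^2 = -1/(4\sigma^3)$, we have $\kappa'' \le -\mu$ with $\mu$ of exact order $n^{-3/2}$, whence $|\kappa'|^2 \ge 2\mu(\max\kappa - \kappa)$. For $a \ge 0$, the set on which $\max\kappa - \kappa \in [a, a+2\delta]$ therefore consists of at most two intervals, each of length at most $\sqrt{2/\mu}\,(\sqrt{a+2\delta} - \sqrt{a})$. Summing over the relevant integers bounds the number of outcomes by
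\[
	O(\eps^2\sqrt{n}) + O(n^{3/4}) \bigl( \sqrt{\delta} + \delta\eps n^{1/4} \bigr) \ = \ O(\eps\sqrt{n}) .
\]

In the last two ranges the implied constants do not depend on $\eps$. Letting $n \to \infty$ and then $\eps \downarrow 0$, we find $(\pi/16 + o(1))\, z\sqrt{n}$ outcomes $x \le n/2$ with a gap. Symmetry doubles this number.
\end{proof}

It remains to provide two tools of a standard nature. The first is an Edgeworth expansion which is uniform in the cell counts.

\begin{Lemma}
\label{Edgeworth}
For each fixed $M > 0$, expansion \eqref{CF} holds as $\sigma \to \infty$, uniformly in the cell counts and in $|t|, |i| \le M\sigma$.
\end{Lemma}

\begin{Lemma}
\label{Count}
Let $u, w$ be continuous functions on $[a,b]$. For $L \to \infty$ let $\delta_L \to 0$ be real numbers, and let $\xi = \xi_L$ be real functions on $[aL,bL]$ with one of the following properties.

\noindent
(i) $\xi'''$ is continuous, and $\lambda \le \xi''' \le H\lambda$ with a constant $H$, where $\lambda \to 0$ and $L^3\lambda \to \infty$.

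\noindent
(ii) $\xi(K+1) - \xi(K)$ converges to a fixed irrational number, uniformly in $K$.

\noindent
Then the number of pairs $(K,x) \in \Z^2$ with $aL \le K \le bL$ and
\[
	u(K/L) - \delta_L \ \le \ x - \xi(K) \ \le \ w(K/L) + \delta_L
\]
equals $L \int_a^b (w(y) - u(y))_+ \, dy + o(L)$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Edgeworth}]
Let $\eps := 1/\sigma_t$ and $u_l := \eps(l-t)$ for integers $l$, and let $\varphi := \Phi'$. For $|u_l| \le \sigma^{1/4}$, formula \eqref{ratio} and the midpoint rule yield
\begin{align*}
	\log f_{h(t)}(x+l)
	\ &= \ \mathrm{const} - \int_t^l (h(s) - h(t)) \, ds + O(|l|\sigma^{-4}) \\
	&= \ \mathrm{const} - \frac{u_l^2}{2} + \frac{\eps\beta_t u_l^3}{6} - \frac{\eps^2\gamma_t u_l^4}{12}
		+ O \bigl( \eps^3 (1 + |u_l|^5) \bigr) .
\end{align*}
So up to a factor not depending on $l$, the weight $f_{h(t)}(x+l)$ equals $\eps g(u_l) + O \bigl( \eps^4 (1 + |u_l|^9) \varphi(u_l) \bigr)$, where
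\[
	g(u) \ := \ \varphi(u) \Bigl( 1 + \frac{\eps\beta_t u^3}{6}
		+ \eps^2 \Bigl( \frac{\beta_t^2 u^6}{72} - \frac{\gamma_t u^4}{12} \Bigr) \Bigr) .
\]
By log-concavity, the weights with $|u_l| > \sigma^{1/4}$ are dominated by two geometric series, whose sum is smaller than any power of $\eps$. The corresponding terms $\eps g(u_l)$ are negligible as well.

With $u := \eps(i + 1/2 - t)$, the Euler--Maclaurin formula gives
\[
	\sum_{l \le i} \eps g(u_l) \ = \ \int_{-\infty}^u g(s) \, ds + \frac{\eps^2 u \varphi(u)}{24} + O(\eps^3) .
\]
Likewise the sum over all $l$ equals $1 + \eps^2(15\beta_t^2/72 - 3\gamma_t/12) + O(\eps^3)$. The integrals of $s^3\varphi(s)$, $(s^4-3)\varphi(s)$ and $(s^6-15)\varphi(s)$ over $(-\infty,u]$ are $-\varphi(u)$ times $u^2+2$, $u^3+3u$ and $u^5+5u^3+15u$, respectively. Dividing the two sums, we thus obtain $F_{h(t)}(x+i) = \Phi(u) - \varphi(u) d + O(\eps^3)$ with
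\[
	d \ := \ \frac{\eps\beta_t(u^2+2)}{6}
	+ \eps^2 \Bigl( \frac{\beta_t^2(u^5+5u^3+15u)}{72} - \frac{\gamma_t(u^3+3u)}{12} - \frac{u}{24} \Bigr) .
\]
Since $u$ is bounded, $\Phi^{-1}(F_{h(t)}(x+i)) = u - d + ud^2/2 + O(\eps^3)$. This is \eqref{CF}, because in the terms of order $\eps^2$ we may replace $(\sigma_t,\beta_t,\gamma_t)$ with $(\sigma,\beta,\gamma)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{Count}]
We may approximate $u$ and $w$ from both sides by step functions. So it suffices to show, for each fixed interval $[a',b'] \subset [a,b]$, that the numbers $\xi(K)$ with $a'L \le K \le b'L$ are asymptotically equidistributed modulo one. By Weyl's (1916) criterion, we have to verify that the sum of $\exp(2\pi \mathrm{i}\, m\xi(K))$ over these $K$ is $o(L)$ for each integer $m \ge 1$.

In case~(i) we use van der Corput's third derivative test (Titchmarsh, 1986, Theorem~5.11). It states that if $g'''$ is continuous with $\lambda \le g''' \le H\lambda$ on an interval of length $l \ge 1$, then the sum of $\exp(2\pi \mathrm{i}\, g(K))$ over the integers of this interval is $O(H^{1/2} l \lambda^{1/6} + l^{1/2}\lambda^{-1/6})$. For $g = m\xi$ this is $o(L)$.

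In case~(ii), with limit $\omega$, we split the sum into blocks of a fixed length $J$. Each block is a geometric sum up to $o(1)$, so its modulus is at most $1/|\sin(\pi m\omega)| + o(1)$. As $J$ is arbitrary, the total is $o(L)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BarLev}
	\textsc{Bar-Lev, S.K.} and \textsc{L.\ Hoessly} (2026).
	Exact two-sided p-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability.
	arXiv:2608.28221.
\bibitem{Blaker}
	\textsc{Blaker, H.} (2000).
	Confidence curves and improved exact confidence intervals for discrete distributions.
	\textsl{Canad.\ J.\ Statist.\ \textbf{28}}, 783--798.
\bibitem{Brown}
	\textsc{Brown, L.D.}, \textsc{T.T.\ Cai} and \textsc{A.\ DasGupta} (2002).
	Confidence intervals for a binomial proportion and asymptotic expansions.
	\textsl{Ann.\ Statist.\ \textbf{30}}, 160--201.
\bibitem{Clopper}
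	\textsc{Clopper, C.J.} and \textsc{E.S.\ Pearson} (1934).
	The use of confidence or fiducial limits illustrated in the case of the binomial.
	\textsl{Biometrika \textbf{26}}, 404--413.
\bibitem{Crow}
	\textsc{Crow, E.L.} (1956).
	Confidence intervals for a proportion.
	\textsl{Biometrika \textbf{43}}, 423--435.
\bibitem{Duembgen}
	\textsc{D\"umbgen, L.} (2021).
	Exact confidence bounds in discrete models -- algorithmic aspects of Sterne's method.
	arXiv:2111.12937.
\bibitem{Fay}
	\textsc{Fay, M.P.} (2010).
	Two-sided exact tests and matching confidence intervals for discrete data.
	\textsl{The R Journal \textbf{2}}(1), 53--58.
\bibitem{Sterne}
	\textsc{Sterne, T.E.} (1954).
	Some remarks on confidence or fiducial limits.
	\textsl{Biometrika \textbf{41}}, 275--278.
\bibitem{Thulin}
	\textsc{Thulin, M.} (2014).
	The cost of using exact confidence intervals for a binomial proportion.
	\textsl{Electron.\ J.\ Stat.\ \textbf{8}}, 817--840.
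\bibitem{ThulinZwanzig}
	\textsc{Thulin, M.} and \textsc{S.\ Zwanzig} (2017).
	Exact confidence intervals and hypothesis tests for parameters of discrete distributions.
	\textsl{Bernoulli \textbf{23}}, 479--502.
\bibitem{Titchmarsh}
	\textsc{Titchmarsh, E.C.} (1986).
	\textsl{The Theory of the Riemann Zeta-Function (2nd edition).}
	Oxford University Press.
\bibitem{Weyl}
	\textsc{Weyl, H.} (1916).
	\"Uber die Gleichverteilung von Zahlen mod.\ Eins.
	\textsl{Math.\ Ann.\ \textbf{77}}, 313--352.
\end{thebibliography}

\end{document}
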